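# Minimax estimation of the degrees of freedom of hard thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deledalle, Peyré and Fadili proved that the degrees of freedom of hard thresholding in dimension $P$ can be estimated with error $o(P)$. We determine the best possible error over $s$-sparse vectors and attain it with an explicit estimator. We find the minimax rate for every sparsity $s\to\infty$ and every threshold $\lambda\ge\sqrt{2\log(P/s)}$ bounded away from zero, and the exact constant in the main regimes. Without sparsity, the minimax mean squared error is asymptotic to an explicit multiple of $P\sqrt{\log P}$. For $s=P^\alpha$ and $\lambda=\sqrt{2\log(P/s)}$, it is asymptotic to an explicit multiple of $s\lambda^3\log\log P$. One estimator, which does not use $s$, attains both constants. We deduce asymptotically minimax Stein-type estimates of the loss and of the risk.

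## I. Introduction

Let $Y=x_0+W\in\mathbb R^P$ with $W\sim\mathcal N(0,\mathrm{Id}_P)$. A known noise level $\sigma$ reduces to this case on dividing $Y$, $x_0$ and $\lambda$ by $\sigma$. Hard thresholding and its degrees of freedom (DOF) [1] are
$$\mathrm{HT}(y,\lambda)_i=y_i\mathbf 1\{|y_i|\ge\lambda\},\qquad D=\sum_{i=1}^P\operatorname{cov}\big(Y_i,\mathrm{HT}(Y,\lambda)_i\big).$$
Any estimator $\widehat D$ of $D$ gives the risk estimate
$$S=\|Y-\mathrm{HT}(Y,\lambda)\|^2-P+2\widehat D. \tag{1}$$
The jumps of HT rule out Stein's divergence formula [2] for $\widehat D$. The SCORE of Deledalle, Peyré and Fadili [3] smooths them with a Gaussian kernel of width $h$. Their main theorem states that $(\widehat D-D)/P\to0$ in probability when $\lambda$ is fixed, $h\to0$ and $Ph\to\infty$.

The closest later result is due to Chen, Lei, Sudijono, Sun and Xie [4]. For the closely related welfare of a threshold rule, they show that a sinc kernel has mean squared error $O(P\sqrt{\log P})$, in our scaling, and that this rate is minimax. The same rate governs the estimation of normal mixture densities [5]. These bounds give no constant and do not improve when $x_0$ is sparse. For additive functionals of sparse vectors, Polyanskiy and Wu [6] express the minimax rate through a $\chi^2$ modulus, which has to be evaluated in each problem. Collier and Comminges [7] obtain explicit rates when $s\gtrsim\sqrt P$ and the summand is poorly approximated by polynomials. The summand of $D$ is an entire function.

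In this paper we evaluate
$$R(P,s,\lambda)=\inf_{\widetilde D}\ \sup_{\|x_0\|_0\le s}\mathbb E(\widetilde D-D)^2,\qquad 1\le s\le P,$$
where the infimum is over all estimators. The nonzero entries of $x_0$ are arbitrary, so $s=P$ is the setting of [3].

Our lower bound uses the duality between priors and linear estimators of [8], [6]. It also uses the van Trees inequality [9], in the tradition of efficient estimation of analytic densities [10]. The logarithmic effect that we find at the critical threshold has an analogue in polynomial approximation with weight $e^{-|x|}$ [11].

## II. A minimax Stein risk estimator

Let $\varphi$ be the standard normal density. The DOF splits as $D=\mathbb EN+\lambda J$ (Lemma 1), where
$$N=\#\{i:|Y_i|\ge\lambda\},\qquad J=\sum_{i=1}^P\big[\varphi(\lambda-x_{0,i})+\varphi(\lambda+x_{0,i})\big].$$
Thus $J$ is the intensity of the points $|Y_i|$ at $\lambda$. Over $s$-sparse vectors, the largest possible intensity at $y$ is
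$$F(y)=2(P-s)\varphi(y)+sM(y),\qquad M(y)=\max_u\,[\varphi(y-u)+\varphi(y+u)]\in[\varphi(0),2\varphi(0)].$$
We write $F=F(\lambda)$ and set
$$T=\sqrt{\log(es)},\qquad \kappa=\sqrt{2\log(eP/s)},\qquad \Delta=(\kappa^2-\lambda^2)_+ .$$
Let $\delta$ be the point of $[T^{-3},T]$ nearest to $(\lambda-\kappa)_++1/\kappa$. The answer is governed by the frequency
$$\Omega=\frac\kappa\pi\operatorname{arsinh}\Big(\sqrt{T/\delta}\,\sinh\frac{\pi T}{\kappa}\Big). \tag{2}$$

The function $F(y)$ is of order $s$ for $y\ge\kappa$, and grows like $se^{\kappa(\kappa-y)}$ just below $\kappa$. A kernel estimating $J$ should therefore decay quickly on one side. Put
$$\varepsilon=\min(1,\kappa/T),\qquad L_0=\frac{4T}{\sqrt\varepsilon}\sinh^2\frac{\pi(1+\varepsilon)T}{\kappa},\qquad \Theta(z)=\frac\kappa\pi\int_0^L\sqrt{1+z/l}\;dl\quad(\operatorname{Im}z\ge0).$$
Square roots are taken in the closed first quadrant, and $L$ is the least number $\ge L_0$ for which $\Theta(\delta)\in\pi\mathbb Z$. Define
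$$K(t)=\frac{\operatorname{Im}A(t)}{\pi t},\qquad A(t)=\exp\big(-\varepsilon t^2/2+i\Theta(t+\delta)-i\Theta(\delta)\big). \tag{3}$$
In the *boundary case* $(\lambda-\kappa)_++1/\kappa<T^{-3}$, we use instead
$$A(t)=e^{-t^2/2}\Big(1-\big(1-e^{8i\sqrt{T^3t}}\big)^2\Big). \tag{4}$$
With $k(y)=K(y-\lambda)+K(-y-\lambda)$, our estimator is
$$\widehat D=N+\lambda\sum_{i=1}^P\Big[k(Y_i)-\int k\varphi+2\varphi(\lambda)\Big]. \tag{5}$$

The following results are proved in Section IV.

**Theorem 1.**

1. *There is an absolute constant $C$ such that, for all $1\le s\le P$, $\lambda>0$ and $\|x_0\|_0\le s$,*
$$\big(\mathbb E(\widehat D-D)^2\big)^{1/2}\le\lambda\sqrt{\frac{F\Omega}{\pi}}\Big(1+C\min\big\{1,\sqrt{\kappa/\Omega}\big\}\Big)+C\sqrt F .$$

*Consider next any sequence of triples $(P,s,\lambda)$ with $s\to\infty$ and $\lambda\ge\lambda_0>0$.*

2. *If $\Delta=O(1)$, in particular if $\lambda\ge\sqrt{2\log(P/s)}$, then $R(P,s,\lambda)\asymp\lambda^2s\,\Omega$.*

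3. *If $\kappa\log(2+\Delta)=o(\Omega)$, then*
$$R(P,s,\lambda)=(1+o(1))\,\frac{\lambda^2F\,\Omega}{\pi}.$$

*The estimator (5) attains the rate in 2 and the constant in 3.*

The sparsity need not be known in the main cases. Let $\widehat D_*$ be defined by (3) and (5), with $(T,\kappa,\delta)$ replaced by $T_*=\sqrt{\log(eP)}$, $\kappa_*=\max(\lambda,\sqrt2)$ and $\delta_*=1/\kappa_*$.

**Corollary 1.** *As $P\to\infty$, uniformly over $1\le s\le P$ and $\lambda_0\le\lambda\le\sqrt{2\log P}$,*
$$\sup_{\|x_0\|_0\le s}\mathbb E(\widehat D_*-D)^2\le(1+o(1))\frac{\lambda^2F}{\pi}\Big(\sqrt{\log P}+\frac{\lambda}{2\pi}\log\log P\Big).$$

To compare thresholds, it suffices to know the loss $\ell=\|\mathrm{HT}(Y,\lambda)-x_0\|^2$ up to a term free of $\lambda$.

**Corollary 2.** *Under the assumptions of statement 3, the minimax mean squared error for estimating $\ell+\|W\|^2-P$ over $\|x_0\|_0\le s$ is $(4+o(1))\lambda^2F\Omega/\pi$. It is attained by (1) with the estimator (5). If $s=P$ and $\lambda$ is fixed, the same holds for estimating the risk $\mathbb E\ell$.*

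The last assertion needs no moment condition on $x_0$, whereas the corollary in [3] assumes $\|x_0\|_4=o(P^{1/2})$.

## III. Examples and conclusions

*No sparsity.* If $s=P$, then $\kappa=\sqrt2$ and $\Omega=T+O(\log T)$. For any thresholds $\lambda\ge\lambda_0$,
$$R\sim\frac{\lambda^2M(\lambda)}{\pi}\,P\sqrt{\log P}.$$
This is the exact form of the consistency theorem of [3]. For fixed $\lambda$, the estimator $\widehat D_*$ attains it.

*Critical thresholds.* Let $s=\lfloor P^\alpha\rfloor$ with $0<\alpha<1$, and let $\lambda^2=2\log(P/s)+O(\log\log P)$. Then $T\asymp\kappa\sim\lambda$ and $1\le\kappa\delta=O(\log\log P)$. Hence $\Omega\sim\frac{\lambda}{2\pi}\log\log P$, and $R\sim\lambda^3F\log\log P/(2\pi^2)$. Again $\widehat D_*$ attains this value. In particular,
$$R\sim\frac{3}{2\pi^2\sqrt{2\pi}}\;s\lambda^3\log\log P\qquad\text{at }\lambda=\sqrt{2\log(P/s)}.$$
If this threshold is multiplied by a fixed constant greater than one, then $\delta\asymp T$ and $R\asymp s\lambda^3$. The iterated logarithm disappears.

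*The universal threshold.* Let $\lambda=\sqrt{2\log P}$ and let $s\to\infty$ at any speed. Then $\delta\asymp\max(T^2/\lambda,T^{-3})$ and $\Omega\asymp\min(\sqrt{T\lambda},T^3)$. Therefore
$$R\asymp s\log P\cdot\min\big\{(\log s\,\log P)^{1/4},\ (\log s)^{3/2}\big\}.$$

Three questions are left open. We do not identify the constant when $\Omega=O(\kappa)$. For thresholds too far below $\kappa$ for statements 2 and 3, we prove only the upper bound. Finally, our bounds concern one deterministic threshold at a time, not the supremum of the error over $\lambda$.

## IV. Proof

We write $c,C$ for positive constants that may change from line to line. For $a\ge1$ and $b\ge0$,
$$\operatorname{arsinh}(ab)\le\min\{a\operatorname{arsinh}b,\ \operatorname{arsinh}b+\log a\}. \tag{6}$$
Since $\max(1/\kappa,T^{-3})\le\delta\le T$, we have
$$T\le\Omega\le\sqrt{T^3/\delta}\le T^3,\qquad \Omega\le T+\frac{\kappa}{2\pi}\log\frac T\delta,\qquad \Omega\delta\ge\frac12 . \tag{7}$$
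The last bound follows from $\Omega\delta\ge\frac{\kappa\delta}{\pi}\operatorname{arsinh}\frac{\pi}{\kappa\delta}\ge\frac1\pi\operatorname{arsinh}\pi$.

Next, $P\varphi(\kappa)=s\varphi(0)/e$, so $F\asymp se^{\Delta/2}$. Considering $|y|\le\kappa$ and $|y|>\kappa$ separately, and using that $M$ is $2\varphi(1)$-Lipschitz, we get
$$2(P-s)|y|\varphi(y)\le\kappa F(y),\qquad |F'(y)|\le2\kappa F(y)\quad\text{a.e.} \tag{8}$$

### A. Two lemmas

The identity in the first lemma is Lemma 1 of [3].

**Lemma 1.** *We have $D=\mathbb EN+\lambda J$. If $\|x_0\|_0\le s$, then $\operatorname{Var}N\le CF$.*

*Proof.* The distributional derivative of $y\mathbf 1\{|y|\ge\lambda\}$ is $\mathbf 1\{|y|\ge\lambda\}$ plus a mass $\lambda$ at each of $\pm\lambda$. Gaussian integration by parts gives the identity. Also $\operatorname{Var}N\le s+(P-s)\mathbb P(|W_1|\ge\lambda)\le s+C(P-s)\varphi(\lambda)$. ∎

**Lemma 2.** *Let $T,\kappa\ge1$ and $\max(1/\kappa,T^{-3})\le\delta\le T$ be arbitrary, and define $\Omega$ and $K$ by (2) and (3). Let $v\ge0$ satisfy*
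$$v(t)\le e^{2\kappa|t|},\qquad v(t)\le17\max\{1,e^{-\kappa(t+\delta)}\}. \tag{9}$$
*Then, with $C$ absolute,*
$$\sup_u\Big|\int K(t)\varphi(t-u)\,dt-\varphi(u)\Big|\le e^{-T^2/2}, \tag{10}$$
$$K(t)^2v(t)\le \frac C{t^2},\qquad\int K^2v\le\frac\Omega\pi\Big(1+C\min\big\{1,\sqrt{\kappa/\Omega}\big\}\Big). \tag{11}$$

*Proof.* **The phase.** For $z>0$,
$$\Theta'(z)=\frac{\kappa}{2\pi}\int_0^L\frac{dl}{\sqrt{l(l+z)}}=\frac\kappa\pi\operatorname{arsinh}\sqrt{L/z},\qquad|\Theta''(z)|\le\frac{\kappa}{2\pi z}.$$
As the upper limit of integration runs from $L_0$ to $4L_0$, the value $\Theta(\delta)$ increases by at least $(2\kappa/\pi)\sqrt{\delta L_0}\ge4\sqrt{T^3\delta}>\pi$. Hence $L\le4L_0$.

Using $\sinh((1+\varepsilon)x)\le2e^{\varepsilon x}\sinh x$ and $\varepsilon T\le\kappa$, we obtain $\sqrt{L/\delta}\le C\varepsilon^{-1/4}\sinh(\pi\Omega/\kappa)$. If $\kappa\ge\Omega$ then $\varepsilon=1$, and otherwise $1/\varepsilon\le\Omega/\kappa$. So (6) gives
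$$\Omega_1:=\Theta'(\delta)\le\Omega\Big(1+C\min\big\{1,\sqrt{\kappa/\Omega}\big\}\Big). \tag{12}$$

**Bias.** Since $\operatorname{Im}\Theta\ge0$, the function $A$ is bounded on the strip $0\le\operatorname{Im}t\le T$. It is continuous there and analytic inside, and $A(t)=1+O(|t|)$ at $0$. Apply Cauchy's theorem to $A(t)\varphi(t-u)/t$, with a small semicircle above $0$, and take imaginary parts:
$$\Big|\int K(t)\varphi(t-u)\,dt-\varphi(u)\Big|=\frac1\pi\Big|\operatorname{Im}\int_{\mathbb R+iT}\frac{A(t)\varphi(t-u)}{t}\,dt\Big|\le\frac{e^{T^2/2}}{\pi T}\sup_x|A(x+iT)|. \tag{13}$$
For $x\ge2T/\sqrt\varepsilon$, the Gaussian factor alone gives $|A(x+iT)|\le e^{-T^2}$. For smaller $x$, use the inequality
$$\operatorname{Im}\sqrt{a+iT}\ge\frac{T}{2\sqrt{a_++T}}\qquad(a\in\mathbb R) \tag{14}$$
with $a=l+x+\delta$. It yields
$$\operatorname{Im}\Theta(x+\delta+iT)\ge T\,\Theta'(4T/\sqrt\varepsilon)\ge(1+\varepsilon)T^2 .$$
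Again $|A(x+iT)|\le e^{-T^2}$, and (10) follows.

**Weighted norm.** For $z\ge0$, $\Theta(z)$ is real. For $-L\le z\le0$,
$$\operatorname{Im}\Theta(z)=\frac\kappa\pi\int_0^{|z|}\sqrt{|z|/l-1}\,dl=\frac{\kappa|z|}{2}.$$
For $z\le-L$, $\Theta(z)$ is purely imaginary. Since $\Theta(\delta)\in\pi\mathbb Z$, we then have $K(z-\delta)=0$. Thus $K(t)^2\le\min\{1,e^{\kappa(t+\delta)}\}/t^2$ for all $t$, which proves the first bound in (11).

On $(0,\infty)$, $\Theta'(z)$ decreases and $\sqrt z\,\Theta'(z)$ increases. Hence $|\Theta(t+\delta)-\Theta(\delta)|\le2\Omega_1|t|$ for $t\ge-\delta$, and
$$\int K^2v\le C\int\min(\Omega_1^2,t^{-2})\,dt+C/\delta\le C\Omega .$$
This suffices if $\Omega\le\kappa$.

If $\Omega>\kappa$, put $r=\frac12(\kappa\Omega)^{-1/2}\le\delta/2$. For $|t|\le r$, Taylor's formula gives $|K(t)|\le|\sin\Omega_1t|/(\pi|t|)+\kappa$. Therefore
$$\int K^2v\le e^{2\kappa r}\big(\sqrt{\Omega_1/\pi}+\sqrt\kappa\big)^2+C/r,$$
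and (12) completes the proof. ∎

### B. Proof of Theorem 1: upper bounds

Let $v(t)=F(\lambda+t)/F$ and $y_0=\min(\lambda,\kappa)$. We have $F(y_0)\le3F$, because $F(\kappa)\le3s\varphi(0)$. Also $F(y)\le2F(y_0)e^{\kappa(y_0-y)_+}$ for all $y$. Consequently
$$v(t)\le6\max\big\{1,e^{-\kappa(t+(\lambda-\kappa)_+)}\big\}.$$
Outside the boundary case, $\delta\le(\lambda-\kappa)_++1/\kappa$. Together with (8), this proves (9), so (10) and (11) hold.

They also hold in the boundary case, where $\delta=T^{-3}$ and $T^3/2\le\Omega<\kappa$. Indeed, the function (4) satisfies $A(t)=1+O(|t|)$ at $0$. It satisfies $|A(x+iT)|\le3e^{-T^2}$, by (14) for $x\le2T$ and by the Gaussian factor for $x>2T$. So (13) gives (10). Moreover, $K(t)=0$ for $t<0$, while for $t>0$ we have $|K(t)|\le C\min\{1,(T^3t)^{3/2}\}/t$ and $v(t)\le6$. Hence $\int K^2v\le CT^3$, which gives (11).

A coordinate with $x_{0,i}=0$ contributes no bias to (5). By (10), the total bias is at most $4\lambda se^{-T^2/2}\le C\lambda\sqrt F$. By independence, the evenness of $k$ and $F(\cdot)$, and Minkowski's inequality,
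$$\Big(\operatorname{Var}\sum_ik(Y_i)\Big)^{1/2}\le\Big(\int_0^\infty k(y)^2F(y)\,dy\Big)^{1/2}\le\Big(F\int_{-\lambda}^\infty K^2v\Big)^{1/2}+\Big(F\int_{-\infty}^{-\lambda}K^2v\Big)^{1/2}.$$
The last term is at most $C\sqrt{F/\lambda}$. Add the bias and the standard deviation of $N$, and apply (11). Since $\sqrt\lambda\le1+\lambda$ and $\Omega^{-1/2}\le\min\{1,\sqrt{\kappa/\Omega}\}$, we obtain statement 1. The upper bounds in statements 2 and 3 follow. ∎

### C. Proof of Theorem 1: lower bounds

Fix $0<\eta\le1/20$. Constants may now depend on $\eta$, on $\lambda_0$, and on the constants in any $O(\cdot)$ hypothesis. It suffices to prove each lower bound along some subsequence of an arbitrary subsequence.

**Step 1: reduction to a kernel.** For an even finite signed measure $\mu$, put $H_\mu=2\varphi*\mu$, and let $\|\mu\|$ be its total variation. Let $u$ attain $M(\lambda)$. Let $\Pi$ be the symmetrization of the measure made of three parts:

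- mass $P-(1-3\eta)s$ at $0$;
- mass $(1-4\eta)s$ at $u$;
- mass $\eta s$ distributed as $\mathcal N(\lambda,\frac1{2\eta}-1)$.

Its total mass is $P$, and $V=H_\Pi$ satisfies
$$cP\varphi(y)+cse^{-\eta(y-\lambda)^2}\le V(y)\le F(y),\qquad V(\lambda)\ge(1-4\eta)F,\qquad|V'(y)|\le C\kappa F(y). \tag{15}$$
Write $\|H\|_*^2=\int_0^\infty|H|^2/V$ and
$$m=\sup\{H_\mu(\lambda):\ \|H_\mu\|_*\le1,\ \|\mu\|\le\eta^2s\}.$$
We claim that
$$\sqrt{1-3\eta}\;m\le\sqrt R/\lambda+C\sqrt F. \tag{16}$$

Fix $\mu$ admissible in the supremum. For $|\tau|\le1/\eta$, define the probability measure
$$\nu_\tau=\Big(1-\frac{\|\mu\|/\eta+\tau\mu(\mathbb R)}{P}\Big)\frac\Pi P+\frac{|\mu|/\eta+\tau\mu}{P}.$$
Then $\nu_\tau\ge(1-2\eta)\Pi/P$ and $P\nu_\tau(\mathbb R\setminus\{0\})\le(1-\eta)s$. Draw the entries of $x_0$ independently from $\nu_\tau$. The Fisher information of $Y$ about $\tau$ is at most
$$\frac1{1-2\eta}\Big\|H_\mu-\frac{\mu(\mathbb R)}PV\Big\|_*^2=\frac{\|H_\mu\|_*^2-\mu(\mathbb R)^2/P}{1-2\eta}\le\frac1{1-2\eta}.$$
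This identity also shows that $\mu(\mathbb R)^2\le P$. The mean $\mathbb E_\tau J$ is affine in $\tau$. Since $V(\lambda)\le F\le P$, its slope satisfies
$$a=H_\mu(\lambda)-\mu(\mathbb R)V(\lambda)/P\ge H_\mu(\lambda)-\sqrt F.$$

The van Trees inequality [9] bounds the Bayes mean squared error for an affine function of slope $a$ below by $a^2/(I+I_0)$. Here $I$ bounds the information of the model, and $I_0$ is the information of a smooth prior density vanishing at the endpoints. The prior $\eta\cos^2(\pi\eta\tau/2)$ has $I_0=\pi^2\eta^2$. So every estimator of $\mathbb E_\tau J$ has Bayes mean squared error at least $(1-3\eta)a^2$.

Now let $\widetilde D$ have maximal mean squared error $\widetilde R$ over $\|x_0\|_0\le s$. We always have $|J-2P\varphi(\lambda)|\le\|x_0\|_0$. Let $\widetilde J$ be the projection of $(\widetilde D-N)/\lambda$ on the interval with centre $2P\varphi(\lambda)$ and radius $s$. By Lemma 1, its root mean squared error for $J$ is at most $(\widetilde R^{1/2}+C\sqrt F)/\lambda$ when $\|x_0\|_0\le s$. Otherwise,
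$$|\widetilde J-J|\le2\|x_0\|_0\le\tfrac2\eta\big(\|x_0\|_0-\mathbb E_\tau\|x_0\|_0\big).$$
Both $\|x_0\|_0$ and $J$ have variance at most $s$ given $\tau$. Hence $\widetilde J$ estimates $\mathbb E_\tau J$ with root Bayes error at most $\widetilde R^{1/2}/\lambda+C\sqrt F$. This proves (16).

Since $\Omega\to\infty$, it remains to bound $m$ from below, and we may assume $m^2\le F\Omega$.

By homogeneity, $|H_\mu(\lambda)|\le m\|H_\mu\|_*+m\|\mu\|/(\eta^2s)$ whenever $\|H_\mu\|_*<\infty$. Extend the functional $(H_\mu,\mu)\mapsto H_\mu(\lambda)$ to the product of the two normed spaces by the Hahn–Banach theorem. The Riesz representation of its first component is a real function $\psi$ with
$$\int_0^\infty\psi^2V\le m^2,\qquad\Big|H_\mu(\lambda)-\int_0^\infty\psi H_\mu\Big|\le\frac{Cm\|\mu\|}{s}. \tag{17}$$
The second bound extends to complex $\mu$ by taking real and imaginary parts.

**Step 2: the Fourier transform of the kernel.** Assume $\Delta=o(T^2)$; this holds in each case of Step 4. Put
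$$n=\lceil4\kappa^2/\eta^2\rceil,\qquad d(t)=e^{-\eta t^2}\cos^{2n}\frac{t}{2\sqrt n},\qquad T_1=\max\{T/2,\ (1-2\eta)T-\sqrt n\}.$$
Let $w$ be the log-affine function on $[0,\lambda/2]$ with $w(0)=e^{-\Delta/2}$ and $w(\lambda/2)=e^{-(\lambda^2-\kappa^2)_+/2}$. We claim that
$$w(y)\,d(t)^2e^{-2yt}\le Ce^{-\eta t^2/2}\,\frac{V(\lambda+t)}{F}\qquad(t\in\mathbb R) \tag{18}$$
holds for $y=0$, and for all $y\in[0,\lambda/2]$ if $\lambda\le2\kappa$.

For $y=0$, this follows from (15) and $w(0)F\asymp s$. For $y=\lambda/2$, note that $w(\lambda/2)F\asymp P\varphi(\lambda)$. If $|t|\le\pi\sqrt n$, then $d(t)^2\le e^{-t^2/2-2\eta t^2}$, and we use $V(\lambda+t)\ge cP\varphi(\lambda+t)$. If $|t|>\pi\sqrt n\ge5\kappa/\eta$, then
$$P\varphi(\lambda)e^{-\lambda t}d(t)^2\le s\,e^{\kappa^2/2+2\kappa|t|-2\eta t^2}\le s\,e^{-3\eta t^2/2},$$
and (15) applies again. Intermediate values of $y$ follow by taking geometric means.

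For the same range of $y=\operatorname{Im}\zeta$, define
$$X(\zeta)=\int\psi(|\lambda+t|)\,d(t)e^{i\zeta t}\,dt,\qquad Z(\zeta)=X(\zeta)-1-d(2\lambda)e^{-2i\lambda\zeta}.$$
By (17), (18) and Plancherel's theorem, and by (18) at $t=-2\lambda$,
$$w(y)\int|X(\omega+iy)|^2d\omega\le C\Omega,\qquad w(y)|Z(\zeta)-X(\zeta)|^2\le C. \tag{19}$$

We next show that, eventually,
$$|Z(\omega)|^2\le e^{-\eta T^2}\qquad(-T_1\le\omega\le T_1). \tag{20}$$
The entire function $g(t)=d(t)e^{i\omega t}$ satisfies
$$|g(x+iy)|\le\exp\big(-\eta x^2+\eta y^2+|\omega y|+\min\{y^2/4,\sqrt n|y|\}\big).$$
Set $\rho(x)=\int g(x+iy)\varphi(y)\,dy$. The mean value property, applied to the rotation-invariant Gaussian law on $\mathbb C$, gives $\varphi*\rho=g$. For $|\omega|\le T_1$,
$$\|\rho\|_1\le C\exp\min\Big\{\frac{\omega^2}{1-4\eta},\ \frac{(|\omega|+\sqrt n)^2}{2-4\eta}\Big\}\le Ce^{(1/2-\eta)T^2}.$$
Apply (17) to the symmetrization $\mu$ of $\rho(x-\lambda)\,dx$. Then $H_\mu(y)=g(y-\lambda)+g(-y-\lambda)$, which has finite norm by (18), and the left side of the second bound in (17) equals $|Z(\omega)|$. Since $m^2\le Cse^{\Delta/2}T^3$ and $s=e^{T^2-1}$, we get $|Z(\omega)|^2\le CT^3e^{\Delta/2-2\eta T^2}$. This proves (20).

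Suppose now that $\lambda\le2\kappa$ and $0<h<\lambda/2$, with $w(h)\ge c$. By (18) and the Cauchy–Schwarz inequality, $Z$ is bounded and continuous on the strip $0\le\operatorname{Im}\zeta\le\lambda/2$, and analytic inside. The harmonic measure of $[-T_1,T_1]$ in this strip, seen from $\omega+ih$, is
$$p(\omega)=\frac1\lambda\int_{-T_1}^{T_1}\frac{\sin(2\pi h/\lambda)\,dx}{\cosh(2\pi(\omega-x)/\lambda)-\cos(2\pi h/\lambda)}. \tag{21}$$
The function $\log(w(\operatorname{Im}\zeta)|Z(\zeta)|^2)$ is subharmonic and bounded above, so it is at most its Poisson integral. By (20) and Jensen's inequality,
$$w(h)|Z(\omega+ih)|^2\le e^{-\eta T^2p(\omega)}\big(1+\mathcal P(\omega)\big),$$
where $\mathcal P(\omega)$ is the Poisson integral of $w|Z|^2$ at $\omega+ih$. The Poisson kernels of the two edges are convolution kernels of total mass one. So (19) gives, for every $B>0$,
$$\int_{-B}^B|Z(\omega+ih)|^2d\omega\le C(B+\Omega)\exp\Big(-\eta T^2\min_{|\omega|\le B}p(\omega)\Big). \tag{22}$$

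**Step 3: a criterion.** Let $h=0$, or let $\lambda\le2\kappa$ and $0<h<\lambda/2$. Suppose that
$$w(h)\ge c,\qquad B\to\infty,\qquad\int_{-B}^B|Z(\omega+ih)|^2d\omega\le2\eta^2B. \tag{23}$$
We claim that
$$m^2\ge cFB,\qquad\text{and}\qquad m^2\ge(1-6\eta-o(1))\frac{FB}{\pi}\quad\text{if }\kappa=o(B). \tag{24}$$
Let $G(t)=d(t)e^{-ht}\sin(Bt)/(\pi t)$. Then
$$\frac1{2\pi}\int_{-B}^BZ(\omega+ih)\,d\omega=\int\psi(|\lambda+t|)G(t)\,dt-\frac B\pi-G(-2\lambda).$$
The left side has modulus at most $\eta B/\pi$, and $|G(-2\lambda)|\le C$ by (18). By (17),
$$(1-\eta)\frac B\pi-C\le m\big(\sqrt{I_+}+\sqrt{I_-}\big),$$
where $I_+$ and $I_-$ are the integrals of $G(t)^2/V(\lambda+t)$ over $t>-\lambda$ and $t<-\lambda$. By (18), the integrand is at most $C\sin^2(Bt)/(Ft^2)$. Hence $I_+\le CB/F$ and $I_-\le C/F$, which proves the first claim.

If $\kappa=o(B)$, put $r=(\kappa B)^{-1/2}$. On $|t|\le r$ we have $e^{-2ht}=1+o(1)$, because $h\le\kappa$. There $V(\lambda+t)=(1+o(1))V(\lambda)$, by (8) and (15). The region $|t|>r$ contributes at most $C/(rF)=o(B/F)$. Thus $I_+\le(1+o(1))B/(\pi V(\lambda))$, and the second claim follows from (15).

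**Step 4: choice of $h$ and $B$.**

*Statement 3, when $\lambda\ge\kappa+\min(\kappa,T)$.* Here $\Delta=0$ and $\delta\ge\min(\kappa,T)$. By (7), $\Omega\le T+\sqrt{\kappa T}$, so $\Omega\sim T$. Take $h=0$ and $B=T_1$. Then (23) follows from (20), and $B\ge(1-2\eta-o(1))\Omega$.

*Statement 3, when $\lambda<\kappa+\min(\kappa,T)$.* Put
$$Q=\frac{T^2\min(1,T/\kappa)}{\kappa\delta\,(2+\Delta)}.$$
The inequality $\sinh x\le e^x\min(1,x)$ gives $\sinh(\pi\Omega/\kappa)\le\pi e^{\pi T/\kappa}\sqrt{Q(2+\Delta)}$. By the hypothesis of statement 3,
$$\Omega\le T+\frac\kappa{2\pi}\log(1+Q)+o(\Omega). \tag{25}$$

We have $Q\to\infty$. If $T=O(\kappa)$, this follows from (25) and $\kappa=o(\Omega)$. If $\kappa=o(T)$, then either $\Delta=0$ and $\delta\le2\kappa$, or $0<\Delta\le\kappa^2$ and $\delta=1/\kappa$. In both cases $Q\ge cT^2/\kappa^2$. Since $Q\le T^2/(2+\Delta)$, we also get $\Delta=o(T^2)$.

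Let $\Gamma=2+|\lambda^2-\kappa^2|$, so that $\Gamma\le5\kappa\delta(2+\Delta)$. Choose
$$h=\begin{cases}\lambda/(2\Gamma)&\text{if }\lambda\ge\kappa,\\ \lambda/2-\lambda/(2\Gamma)&\text{if }\lambda<\kappa,\end{cases}\qquad B=T_1+(1-\eta)\frac{\lambda}{2\pi}\log Q .$$
Then $w(h)\ge e^{-1/2}$ and $\sin(2\pi h/\lambda)\ge2/\Gamma$. In (21), keep a subinterval of length $\min(T_1,\lambda)$ nearest to $\omega$. For $|\omega|\le B$ this gives
$$T^2p(\omega)\ge\frac{cT^2\min(1,T/\kappa)}{\Gamma}\,e^{-2\pi(B-T_1)/\lambda}\ge cQ^\eta\to\infty.$$

Again $B\ge(1-2\eta-o(1))\Omega$. If $\liminf\lambda/\kappa\ge1$, this is immediate from (25). If $\lambda/\kappa$ tends to a limit below one, then $\Delta\asymp\kappa^2$, so $\kappa\log\kappa=o(\Omega)$. Consequently
$$\kappa\log Q\le2\kappa\log T\le2\kappa\log\kappa+2\sqrt{\kappa T}=o(\Omega),$$
and (25) gives $\Omega\sim T$, so the term $T_1$ suffices. Now (22) proves (23).

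In both cases of statement 3, (16) and (24) yield
$$\liminf\frac{\pi R}{\lambda^2F\Omega}\ge(1-3\eta)(1-6\eta)(1-2\eta).$$
Letting $\eta\to0$ proves statement 3.

*Statement 2.* Here $\Delta=O(1)$ and $F\asymp s$. If $\Omega/\kappa\to\infty$, statement 3 applies. If $\Omega=O(T)$, take $h=0$ and $B=T_1\ge c\Omega$, and use (20), (24) and (16).

It remains to treat $T=o(\Omega)$ with $\Omega=O(\kappa)$. Eventually $\delta<T$, since $\delta=T$ would give $\Omega=T$. Hence $(\lambda-\kappa)_+\le\delta$ and $\lambda\sim\kappa$. For a constant $0<\gamma\le1/8$, take
$$h=\gamma/\delta,\qquad B=\gamma\Omega .$$
Eventually $h\le\lambda/4$ and $T\le B$. Also $h\le2B$ by (7), and $w(h)\ge e^{-\Delta/2-1}$.

For $|\omega|\le B$ and $|x|\le T_1$ we have $|\omega-x|=O(\lambda)$, so the kernel in (21) is at least $ch/((\omega-x)^2+h^2)$. By (7),
$$T^2p(\omega)\ge\frac{cT^3h}{B^2}=\frac{cT^3}{\gamma\delta\Omega^2}\ge\frac c\gamma .$$
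The right side of (22) is therefore at most $C\Omega e^{-c/\gamma}$, with $c$ and $C$ independent of $\gamma$. For $\gamma$ small enough this is below $2\eta^2\gamma\Omega$, so (23) holds. Then (24) and (16) prove statement 2. ∎

### D. Proof of the corollaries

*Proof of Corollary 1.* For large $P$, the parameters $(T_*,\kappa_*,\delta_*)$ satisfy the conditions of Lemma 2. For every $s$, the function $v(t)=F(\lambda+t)/F$ satisfies $v(t)\le e^{\kappa_*|t|}$ and $v(t)\le2\max(1,e^{-\lambda t})$. Hence (9) holds for the starred parameters.

Since $T_*^2\ge\log s$, the bias and variance calculation of Section IV-B applies. It gives statement 1 with $\kappa_*$ and the corresponding $\Omega_*$. By (7),
$$\Omega_*\le T_*+\frac{\kappa_*}{2\pi}\log(T_*\kappa_*)\le(1+o(1))\Big(\sqrt{\log P}+\frac{\lambda}{2\pi}\log\log P\Big).$$
As $\kappa_*$ is uniformly negligible compared with the right side, the result follows. ∎

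*Proof of Corollary 2.* Let $U=\langle W,\mathrm{HT}(Y,\lambda)-x_0\rangle$. Then $\mathbb EU=D$ and
$$\ell+\|W\|^2-P=\|Y-\mathrm{HT}(Y,\lambda)\|^2-P+2U.$$
By independence and (8),
$$\operatorname{Var}U\le s\,\mathbb E\big[W_1^2(|W_1|+\lambda)^2\big]+(P-s)\,\mathbb E\big[W_1^4\mathbf 1\{|W_1|\ge\lambda\}\big]\le C\lambda^2\kappa F=o(\lambda^2F\Omega).$$
Every estimator of $\ell+\|W\|^2-P$ can be written in the form (1) for some estimator $\widetilde D$, and its error is then $2(\widetilde D-U)$. In $L^2$, this differs from $2(\widetilde D-D)$ by $o(\lambda\sqrt{F\Omega})$, uniformly in $x_0$. The first assertion follows from Theorem 1.

For the target $\mathbb E\ell$, the error differs from $2(\widetilde D-D)$ by the centred version of $\|Y-\mathrm{HT}(Y,\lambda)\|^2$. This is a sum of independent variables with values in $[0,\lambda^2]$, so its variance is at most $P\lambda^4$. For $s=P$ and fixed $\lambda$, this is $o(\lambda^2F\Omega)$, and the same argument applies. ∎

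## References

[1] B. Efron, "How biased is the apparent error rate of a prediction rule?", *J. Amer. Statist. Assoc.* 81 (1986), 461–470.

[2] C. Stein, "Estimation of the mean of a multivariate normal distribution", *Ann. Statist.* 9 (1981), 1135–1151.

[3] C.-A. Deledalle, G. Peyré and J. Fadili, "Stein COnsistent Risk Estimator (SCORE) for hard thresholding", arXiv:1301.5874.

[4] J. Chen, L. Lei, T. Sudijono, L. Sun and T. Xie, "Compound selection decisions: an almost SURE approach", arXiv:2511.11862.

[5] A. K. H. Kim, "Minimax bounds for estimation of normal mixtures", *Bernoulli* 20 (2014); arXiv:1112.4565.

[6] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens", arXiv:1902.05616.

[7] O. Collier and L. Comminges, "Minimax optimal estimators for general additive functional estimation", arXiv:1908.11070.

[8] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, III", *Ann. Statist.* 19 (1991), 668–701.

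[9] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound", *Bernoulli* 1 (1995), 59–79.

[10] Y. K. Golubev and B. Y. Levit, "Asymptotically efficient estimation for analytic distributions", *Math. Methods Statist.* 5 (1996), 357–368.

[11] G. Freud, A. Giroux and Q. I. Rahman, "Sur l'approximation polynomiale avec poids $\exp(-|x|)$", *Canad. J. Math.* 30 (1978), 358–372.
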